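# Antipodal Smoothness and Cutting Planes for Federated Nonconvex-One-Point-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For federated minimax problems that are nonconvex in $x$ and one-point-concave in $y$, the best known guarantees are $O(\epsilon^{-4})$ communication rounds and $O(m^{-1}\epsilon^{-8})$ samples on each of $m$ clients. They do not improve when the max variable has small dimension $d$, and the usual way of exploiting a small $d$ requires concavity. Using the Borsuk–Ulam theorem, we show that the max function satisfies a smoothness inequality along some direction of every $(d+1)$-dimensional subspace, at every point and scale. We use this property to design a cutting-plane method, FES-CP. It needs $\tilde O(d^2\epsilon^{-2})$ rounds and $\tilde O(d^2\epsilon^{-2}+d^2m^{-1}\epsilon^{-6})$ samples per client, whatever the dimension of $x$. We also prove that deterministic methods need $\Omega(\min\{d,\epsilon^{-1}\}\epsilon^{-2})$ gradients, even under concavity. For concave problems this bound is tight up to logarithms for every $d$.

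## 1 INTRODUCTION

**Table 1:** Cost of finding an $\epsilon$-stationary point of $\Phi_{1/2l}$. Only leading terms in $\epsilon$ are shown.

| Federated, stochastic | Per-client samples | Rounds |
|---|---|---|
| NC-1PC: Local SGDA+ (Sharma et al., 2022) | $O(\epsilon^{-8})$ | $O(\epsilon^{-7})$ |
| NC-1PC: Fed-Norm-SGDA+ (Sharma et al., 2023), FESS-GDA (Shen et al., 2024) | $O(m^{-1}\epsilon^{-8})$ | $O(\epsilon^{-4})$ |
| NC-1PC: **Theorem 3.2** | $\tilde O(d^2m^{-1}\epsilon^{-6})$ | $\tilde O(d^2\epsilon^{-2})$ |

| Centralized, deterministic | Gradient calls |
|---|---|
| NC-1PC: Smoothed-GDA (Shen et al., 2024) | $O(\epsilon^{-4})$ |
| NC-1PC: **Corollary 3.1** | $\tilde O(d^2\epsilon^{-2})$ |
| NC-C, unrestricted $d$ (Pan et al., 2026) | $\Theta(\epsilon^{-3})$ |
| NC-C, every $d$: **Theorem 3.3** | $\tilde\Theta(\min\{d,\epsilon^{-1}\}\epsilon^{-2})$ |

In many minimax problems a large model plays against an adversary with few parameters. In fair classification, for instance, the min variable is a neural network and the max variable holds one weight per class.

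Shen et al. (2024) analyze smoothed gradient descent ascent for several classes of federated minimax problems. For nonconvex-one-point-concave (NC-1PC) problems they obtain $O(\epsilon^{-4})$ rounds. For the maximum of finitely many functions they obtain $O(\epsilon^{-2})$ rounds, using linearity in $y$, strict complementarity and bounded iterates. The distance between these results suggests a question: **Is a low-dimensional max variable enough, by itself, to give the rate $\epsilon^{-2}$ under one-point concavity?**

For nonconvex-concave (NC-C) problems there is a familiar route. One adds a proximal term in $x$, minimizes over $x$, and runs a cutting-plane method on the resulting concave function of $y$. This argument breaks under one-point concavity. A gradient at $(x,y)$ then gives a valid cut only for a maximizer $y^*(x)$ that moves with $x$, so cuts taken at different $x$ cannot be combined. Cuts in $x$ remain valid, but their standard analysis pays for the dimension of the model.

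We answer the question affirmatively. We cut in $x$, and prove that the number of cuts is governed by the dimension of $y$.

### 1.1 Problem Setting

We consider
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in Y}\Big\{f(x,y)=\frac1M\sum_{i=1}^Mf_i(x,y)\Big\},$$
where client $i$ can sample stochastic gradients of $f_i$. Except in Section 3.2.3, $Y$ is convex and compact, with dimension $d\ge1$ and diameter at most $D$. Passing to its affine hull, we take $Y\subset\mathbb R^d$ with nonempty interior.

We cover the same participation regimes as the NC-1PC theorem of Shen et al. (2024). Either all $m=M$ clients take part, or the data are homogeneous and a fixed group of $m$ clients takes part. In both cases the participants' gradients average to $\nabla f$. A round is called *long* if it carries a vector of $\mathbb R^{d_1}$.

### 1.2 Contributions

- We prove a structural property of the max function of an NC-1PC problem, which we call *antipodal smoothness* (Theorem 3.1).
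- For fixed $d$, we reduce the NC-1PC round complexity from $\epsilon^{-4}$ to $\tilde O(\epsilon^{-2})$ and the sample complexity from $\epsilon^{-8}$ to $\tilde O(\epsilon^{-6})$. Both bounds are improvements whenever $d\ll1/\epsilon$, up to logarithms. They hold for stationarity of both $\Phi_{1/2l}$ and $f$, and need no bound on heterogeneity.
- We prove a deterministic lower bound in which the factors $d$ and $\epsilon^{-2}$ multiply. It determines the NC-C complexity for every $d$ up to logarithms.
- Under the Polyak–Łojasiewicz (PL) condition in $y$, we show that $\tilde O(d\epsilon^{-2})$ gradients in $x$ suffice, with only logarithmic dependence on the condition number.

We count communication and samples. Computation at the server, which includes exact centroids, is not counted.

### 1.3 Related Works

**Nonconvex-One-Point-Concave.** This class was studied in federated learning by Deng and Mahdavi (2021), Sharma et al. (2022, 2023) and Shen et al. (2024). We keep the proximal anchor $z$ used by Shen et al. and by Zhang et al. (2020). In minimization the corresponding condition is star-convexity, for which Lee and Valiant (2016) give a cutting-plane method.

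**Nonconvex-Concave.** Thekumparampil et al. (2019) obtained the rate $\tilde O(\epsilon^{-3})$. Pan et al. (2026) proved that $\Theta(\epsilon^{-3})$ is optimal for deterministic methods, and Wu et al. (2026) gave the lower bound for zero-respecting methods. The instance of Pan et al. uses new dual coordinates at every stage, whereas ours reuses the same ones. We combine a chain in the style of Carmon et al. (2020) with the resisting oracle on the cube (Nemirovski and Yudin, 1983), smoothed locally as in Guzmán and Nemirovski (2015).

**Low-dimensional structure.** Gladin et al. (2021) and Fomin and Gasnikov (2026) apply cutting planes to the small block of a convex-concave problem. Fiez et al. (2021) do so for the multipliers of a finite maximum, and also treat gradient ascent as a smooth function of $x$. Zhang and Sra (2025) obtain the rate $\epsilon^{-2}$ for weakly convex functions with finitely many unknown smooth pieces. Gladin (2026) gives a cutting-plane method that adapts to low-dimensional structure in the gradients. Our problems need not have a concave dual, finitely many pieces, or gradients in a low-dimensional subspace.

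**Tools.** We use the center-of-gravity method (Levin, 1965; Newman, 1965) with the accuracy certificates of Nemirovski et al. (2010). The centroid of a log-concave posterior appears in learning theory (Gilad-Bachrach et al., 2004). Our use of the Borsuk–Ulam theorem resembles its use for nonlinear widths by DeVore et al. (1989).

## 2 PRELIMINARIES

**Notations.** Norms are Euclidean, $B(z,R)$ is a closed ball, and $P_Y$ is the projection onto $Y$. *Weights* are nonnegative numbers that sum to one. We write
$$\Phi(x)=\max_{y\in Y}f(x,y),\qquad \Phi_{1/2l}(z)=\min_x\{\Phi(x)+l\|x-z\|^2\}.$$

The following assumptions are all made in Theorem 3.2 of Shen et al. (2024).

**Assumption 2.1 (Smoothness).** $\|\nabla f(x,y)-\nabla f(x',y')\|\le l(\|x-x'\|+\|y-y'\|)$.

**Assumption 2.2 (Bounded variance).** Stochastic gradients of each $f_i$ are sampled independently, are unbiased, and have variance at most $\sigma^2$.

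**Assumption 2.3 (Initial gap).** The starting point satisfies $\Phi(z_0)-\inf\Phi\le\Delta$.

**Assumption 2.4 (Lipschitz continuity in $y$).** Each $f(x,\cdot)$ is $G_y$-Lipschitz on $Y$.

**Assumption 2.5 (One-point concavity).** For every $x$ there is a maximizer $y^*(x)$ of $f(x,\cdot)$ such that
$$\Phi(x)-f(x,y)\le\langle\nabla_yf(x,y),\,y^*(x)-y\rangle\qquad\text{for all }y\in Y.$$

**Definition 2.1 (Stationarity).** A point $z$ is $\epsilon$-stationary for $\Phi_{1/2l}$ if $\|\nabla\Phi_{1/2l}(z)\|\le\epsilon$. A pair $(x,y)$ is $(\epsilon_1,\epsilon_2)$-stationary for $f$ if $\|\nabla_xf(x,y)\|\le\epsilon_1$ and $l\|P_Y(y+\nabla_yf(x,y)/l)-y\|\le\epsilon_2$.

We assume $\epsilon\le\min\{lD,\sqrt{l\Delta}\}$ and set
$$\iota=\log\big(2d+lD/\epsilon+l\Delta/\epsilon^2+G_y/\epsilon\big).$$
The notation $\tilde O$ hides powers of $\iota$ and of $\log(1/\alpha)$, where $\alpha$ is the failure probability. It hides no dependence on $d_1$.

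## 3 FES-CP

### 3.1 Algorithm

FEderated Smoothed Cutting Planes (FES-CP) approximately minimizes $\Phi(x)+l\|x-z\|^2$ near an anchor $z$ and then moves the anchor. It measures the remaining candidates by a Gaussian distribution centered at $z$. A slab that is several standard deviations wide removes almost no Gaussian mass, so the many directions in which $\Phi$ is smooth cost little.

The parameters are
$$\rho=\frac{\epsilon}{10l},\qquad R=5\rho,\qquad\delta=l\rho^2,\qquad G_0=lD+\sqrt{2l\Delta},\qquad\Lambda=16+\frac{5G_0}{\epsilon},$$
$$n=\lceil(d+1)\log_2\Lambda\rceil,\qquad q=\lceil20+2\ln(n\Lambda)\rceil,\qquad s=\frac{\rho}{\sqrt{8192\,nq}}.\tag{1}$$
We have not optimized the constants.

**Algorithm 1: FES-CP.** For $j=0,1,\dots$:

1. Set $K_1=\mathbb R^{d_1}$. For $t=1,2,\dots$:
   - Let $x_t$ be the mean of $\mathcal N(z_j,s^2I)$ conditioned on $K_t$.
   - If $\|x_t-z_j\|\le2R$, call step $t$ *productive* and set $g_t=\mathrm{Response}(x_t)+2l(x_t-z_j)$. Otherwise set $g_t=x_t-z_j$.
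   - Set $K_{t+1}=\{x\in K_t:\langle g_t,x-x_t\rangle\le0\}$.
   - Leave this loop if some weights $w$ on the productive steps satisfy
   $$\max_{x\in B(z_j,R)}\sum_iw_i\langle g_i,x_i-x\rangle\le2\delta.\tag{2}$$
2. Set $z_{j+1}=\sum_iw_ix_i$. If $\|z_{j+1}-z_j\|\le2\rho$, output $z_j$.

**Algorithm 2: Response$(x)$.**

1. Send $x$ to the clients and set $Y_1=Y$. For $k=1,2,\dots$:
   - Let $y_k$ be the centroid of $Y_k$. In one round, obtain an estimate $h_k$ of $\nabla_yf(x,y_k)$ with error at most $\delta/(4D)$.
   - Set $Y_{k+1}=\{y\in Y_k:\langle h_k,y-y_k\rangle\ge0\}$.
   - Leave this loop if some weights $\lambda$ satisfy
   $$\max_{y\in Y}\sum_i\lambda_i\langle h_i,y-y_i\rangle\le\delta/4.\tag{3}$$
2. In one round, estimate $\sum_i\lambda_i\nabla_xf(x,y_i)$ with error at most $l\rho$, and return the estimate.

The estimates are robust minibatch averages (Lemma B.2). No function values are used.

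### 3.2 Convergence

The proofs are in the supplementary material.

#### 3.2.1 Nonconvex-One-Point-Concave

**Theorem 3.1 (Antipodal smoothness).** *Let Assumptions 2.1, 2.4 and 2.5 hold. For every $x$, every $r>0$ and every $(d+1)$-dimensional subspace $W\subset\mathbb R^{d_1}$, there is $u\in W$ with $\|u\|=r$ and*
$$\Phi(x+u)+\Phi(x-u)-2\Phi(x)\le lr^2.$$

The reason is that some pair $x\pm u$ must share a best response. A small $d$ alone does not give this. For the smooth function $f=\sin x_1\cos y+\sin x_2\sin y$ with $Y=[0,2\pi]$, we have $\Phi(x)=(\sin^2x_1+\sin^2x_2)^{1/2}$. The conclusion then fails at $x=0$ for small $r$.

**Theorem 3.2.** *Let Assumptions 2.1–2.5 hold. With probability at least $1-\alpha$, FES-CP outputs an $\epsilon$-stationary point of $\Phi_{1/2l}$ using*
$$O\Big(d^2\iota^3\,\frac{l\Delta}{\epsilon^2}\Big)\text{ rounds}\quad\text{and}\quad\tilde O\Big(d^2\,\frac{l\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2l^2D^2}{m\epsilon^4}\Big)\Big)\text{ samples per client}.$$
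*Only $O(d\iota^2l\Delta/\epsilon^2)$ of the rounds are long.*

Shen et al. (2024) also find an $(\epsilon,\epsilon^2)$-stationary point of $f$. We recover this conclusion without changing the exponents of $\epsilon$ in Theorem 3.2.

**Proposition 3.1 (Translation).** *Suppose FES-CP has succeeded. With probability at least $1-\alpha$, a $(3\epsilon,\epsilon^2/(lD))$-stationary point of $f$ can be found in $O(\iota l^2D^2/\epsilon^2)$ further rounds. Each uses $\tilde O(1+\sigma^2l^2D^2/(m\epsilon^4))$ samples per client.*

**Corollary 3.1.** *If $M=1$ and $\sigma=0$, FES-CP is deterministic. It finds an $\epsilon$-stationary point of $\Phi_{1/2l}$ with $O(d^2\iota^3l\Delta/\epsilon^2)$ gradient calls.*

#### 3.2.2 Nonconvex-Concave

Here $M=1$, and an oracle call returns $f$ and $\nabla f$ at one point of $\mathbb R^{d_1}\times Y$.

**Theorem 3.3.** *Consider problems that are concave in $y$ and satisfy Assumptions 2.1, 2.3 and 2.4, with $\dim Y\le d$ and $d_1$ unrestricted.*

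*(a) There is an absolute constant $c>0$ such that, if $\epsilon\le c\min\{lD,\sqrt{l\Delta},G_y\}$, every deterministic algorithm needs at least*
$$c\,\min\Big\{d,\frac{lD}{\epsilon}\Big\}\frac{l\Delta}{\epsilon^2}$$
*calls on some such problem to output an $\epsilon$-stationary point of $\Phi_{1/2l}$.*

*(b) $O(d\iota^2l\Delta/\epsilon^2)$ calls suffice.*

Part (b) is the familiar dual argument from Section 1, included for comparison. Pan et al. (2026, Theorem 3.3) prove that $O(l^2D\Delta/\epsilon^3)$ calls also suffice in this range of $\epsilon$. Hence part (a) is tight up to logarithms for every $d$, and the full $\epsilon^{-3}$ hardness already appears at $d\asymp lD/\epsilon$.

Concave problems are one-point-concave. So Corollary 3.1 has the optimal exponent of $\epsilon$ for each fixed $d$, and it is within $\tilde O(d)$ of optimal for all $d\le lD/\epsilon$.

#### 3.2.3 Nonconvex-PL

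**Theorem 3.4.** *Let $Y=\mathbb R^d$, $\sigma=0$ and $\epsilon\le\sqrt{l\Delta}$, and let Assumptions 2.1 and 2.3 hold. Suppose that each $f(x,\cdot)$ attains its maximum and that*
$$\|\nabla_yf(x,y)\|^2\ge2\mu\,(\Phi(x)-f(x,y)),\qquad\kappa=l/\mu\ge1.$$
*Then the conclusion of Theorem 3.1 holds. Run FES-CP with $\Lambda=22\kappa+10\sqrt{\kappa l\Delta}/\epsilon$ and with gradient ascent in place of the loop in Algorithm 2. It finds an $\epsilon$-stationary point of $\Phi_{1/2l}$ with $O(d\log^2(d\Lambda)\,l\Delta/\epsilon^2)$ long rounds and evaluations of $\nabla_xf$.*

The bound on the remaining rounds, which carry only $d$-dimensional vectors, is still polynomial in $\kappa$.

## 4 CONCLUSION

For a max variable of fixed dimension, NC-1PC problems have the same deterministic gradient complexity as smooth nonconvex minimization, up to logarithms. The same rate holds for communication rounds in the stochastic federated setting. Our lower bound concerns deterministic oracle calls only, so we do not claim that the round or sample bounds are optimal. It remains open whether $d^2$ can be reduced to $d$, and whether a simple single-loop method can exploit antipodal smoothness.

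---

# Supplementary Material

Sections A and B collect notation and standard tools. Section C analyzes the Gaussian cutting-plane loop. Sections D, E and F treat the NC-1PC, NC-C and PL settings.

## A Notations

For a fixed anchor $z$, let
$$\hat f(x,y)=f(x,y)+l\|x-z\|^2,\qquad F(x)=\max_{y\in Y}\hat f(x,y),\qquad\Psi(y)=\min_x\hat f(x,y).$$
The functions $\hat f(\cdot,y)$ and $F$ are $l$-strongly convex. Denote their minimizers by $x(y)$ and $x^*(z)$. We have $\Psi\le\min F$ and $\nabla\Phi_{1/2l}(z)=2l(z-x^*(z))$.

We write $g\in\partial_\delta F(x)$ if $F(x')\ge F(x)+\langle g,x'-x\rangle-\delta$ for all $x'$.

## B Preliminary Lemmas

**Lemma B.1 (Grünbaum's inequality; Lovász and Vempala, 2007).** *Under a log-concave probability density, a halfspace whose boundary contains the mean has probability in $[1/e,\,1-1/e]$.*

**Lemma B.2.** *Fix $x$, points $y_1,\dots,y_N$, weights $\lambda$, and $\alpha'\le1/2$. With probability at least $1-\alpha'$, one round estimates either block of $\sum_k\lambda_k\nabla f(x,y_k)$ within $\zeta$. It uses $O((N+\sigma^2/(m\zeta^2))\log(1/\alpha'))$ samples per client.*

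**Proof.** This is the median trick of Nemirovski and Yudin (1983). Let $b=1+36\sigma^2/(m\zeta^2)$. Each client averages $\lceil\lambda_kb\rceil$ samples at $y_k$ and forms the weighted sum. The average over clients has mean squared error at most $\sigma^2/(mb)$. It is therefore within $\zeta/3$ of the target with probability at least $3/4$.

Form $\lceil8\ln(1/\alpha')\rceil$ independent copies in the same round. By Hoeffding's inequality, more than half are within $\zeta/3$ with probability at least $1-\alpha'$. On this event some copy is within $2\zeta/3$ of more than half of the copies, and any such copy is within $\zeta$ of the target. ∎

**Lemma B.3.** *Run the loop of Algorithm 2 with arbitrary vectors $h_k$ of norm at most $H$. It ends within $O(d\log(2+HD/\delta))$ steps.*

**Proof.** Suppose it has not ended after $N$ steps. By the minimax theorem, some $y^\circ\in Y$ satisfies $\langle h_k,y^\circ-y_k\rangle>\delta/4$ for all $k\le N$. In particular every $h_k$ is nonzero. For $\theta=\delta/(\delta+4HD)$, the set $(1-\theta)y^\circ+\theta Y$ lies in $Y_{N+1}$. Lemma B.1 gives $\theta^d\le(1-1/e)^N$. ∎

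**Lemma B.4.** *If $\Phi(z)-\inf\Phi\le\Delta$, then $\|\nabla_xf(z,y)\|\le G_0$ for all $y\in Y$.*

**Proof.** Let $g=\nabla_xf(z,y)$ and suppose $a=\|g\|-lD>0$. Every $\nabla_xf(z,y')$ is within $lD$ of $g$. So a step of length $a/l$ along $-g$ decreases every $f(\cdot,y')$ by at least $a^2/(2l)$. It decreases $\Phi$ by at least as much, which gives $a\le\sqrt{2l\Delta}$. ∎

**Lemma B.5.** *Let $\Phi(z)-\inf\Phi\le\Delta$ and $y\in Y$. A point within $\zeta/(2l)$ of $x(y)$ can be computed from $O(\log(2+G_0/\zeta))$ estimates of $\nabla_xf(\cdot,y)$, each with error at most $\zeta/4$.*

**Proof.** The map $x\mapsto z-\nabla_xf(x,y)/(2l)$ is a $\frac12$-contraction with fixed point $x(y)$. Iterate it from $z$, where $\|z-x(y)\|\le G_0/l$ by Lemma B.4. The estimation errors contribute at most $\zeta/(4l)$ in total. ∎

## C Intermediate Lemmas for Gaussian Cutting Planes

**Lemma C.1.** *Let $\beta>0$, $\Lambda\ge2$ and $n=\lceil(d+1)\log_2\Lambda\rceil$. Let $a_0,\dots,a_T$ have norm at most $\Lambda\beta$. Suppose every $(d+2)$-dimensional subspace contains a unit vector $u$ with $\max_t|\langle a_t,u\rangle|\le\beta$. Then there is a subspace $V$ with $\dim V<n$ such that every $a_t$ is within $2\beta\sqrt n$ of $V$.*

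**Proof.** Repeatedly select a vector $a_t$ whose distance from the span of the earlier selections exceeds $2\beta\sqrt n$. It suffices to show that $n$ selections are impossible.

Suppose $n$ vectors are selected, and let them be the rows of a matrix $A$. The product of its $n$ singular values equals the product of the successive distances, so it exceeds $(2\beta\sqrt n)^n$.

Each singular value is at most $\|A\|_F\le\Lambda\beta\sqrt n$. If $n\ge d+2$, apply the hypothesis to the span of the top $d+2$ right singular vectors. It shows that the $(d+2)$-th singular value is at most $\|Au\|\le\beta\sqrt n$. So the product is at most $\Lambda^{d+1}(\beta\sqrt n)^n$. This gives $2^n<\Lambda^{d+1}$, a contradiction. ∎

**Lemma C.2.** *In Lemma C.1, let $\beta=4/\rho$ and $T=10^6nq$, with $q$ and $s$ as in (1). Put*
$$S=\{v:|\langle a_t,v\rangle|\le1/4\text{ for }0\le t\le T\},\qquad\gamma=\mathcal N(z,s^2I).$$
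*Then $\gamma(p+S)\ge e^{-T/4}$ whenever $\|p-z\|\le3R/2$.*

**Proof.** Note that $s^{-2}=512\beta^2nq$. Let $v\sim\mathcal N(0,s^2I)$, and split it into independent parts $v'\in V$ and $v''\in V^\perp$.

Each $\langle a_t,v''\rangle$ has variance at most $4\beta^2ns^2=1/(128q)$. Its absolute value therefore exceeds $1/8$ with probability at most $2e^{-q}$. The choice of $q$ gives $q-\ln q\ge17+\ln n$, so $e^q\ge4(T+1)$. Thus $\max_t|\langle a_t,v''\rangle|\le1/8$ with probability at least $1/2$.

In an orthonormal basis of $V$, each coordinate of $v'$ is at most $2s/\Lambda$ in absolute value with probability at least $1/\Lambda$. If this holds for all coordinates, then $|\langle a_t,v'\rangle|\le2\beta s\sqrt n\le1/8$. Hence $\Pr(v\in S)\ge\frac12\Lambda^{-n}\ge e^{-2nq}$.

Since $S$ is symmetric,
$$\gamma(p+S)=e^{-\|p-z\|^2/(2s^2)}\,\mathbb E\Big[\mathbf 1_S(v)\cosh\frac{\langle p-z,v\rangle}{s^2}\Big]\ge e^{-230400\,nq}\,e^{-2nq}\ge e^{-T/4}.\qquad∎$$

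The next lemma is the main step. It turns antipodal smoothness into a bound on the number of cuts.

**Lemma C.3.** *Suppose $\Phi$ satisfies the conclusion of Theorem 3.1. Let $\Lambda\ge2$, and define $n,q,s$ by (1). Suppose that at every productive step $g_t\in\partial_\delta F(x_t)$ and $\|g_t\|\le2\Lambda l\rho$. Then the inner loop of Algorithm 1 ends within $T=10^6nq=O(d\log^2(d\Lambda))$ steps, and $\bar x=\sum_tw_tx_t$ satisfies*
$$F(\bar x)\le\min_{B(z,R)}F+3\delta.\tag{4}$$

**Proof.** By convexity, $F(\bar x)-F(x)\le\sum_tw_t\langle g_t,x_t-x\rangle+\delta$. So (2) implies (4).

Suppose the loop has not ended after $T$ steps. Step 1 is productive because $x_1=z$. By the minimax theorem, there is $x^\circ\in B(z,R)$ with
$$\langle g_t,x_t-x^\circ\rangle>2\delta\qquad\text{for all productive }t\le T.\tag{5}$$
Every $g_t$ is thus nonzero, and Lemma B.1 gives
$$\gamma(K_{T+1})\le(1-1/e)^T<e^{-T/4}.\tag{6}$$
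We will contradict (6) by placing a set $p+S$ inside $K_{T+1}$.

*Normalizing the cuts.* Let $\hat x$ be a productive query with the least value of $F$, and let $\hat g$ be its cut vector. For productive $t$, put $e_t=\langle g_t,x_t-\hat x\rangle+\delta$. Since $g_t\in\partial_\delta F(x_t)$ and $F(x_t)\ge F(\hat x)$,
$$F(\hat x+u)\ge F(\hat x)+\langle g_t,u\rangle-e_t\qquad\text{for all }u.\tag{7}$$
Taking $u=0$ shows $e_t\ge0$. Define
$$a_0=\frac{\hat g}{\delta},\qquad a_t=\frac{g_t-\hat g}{\delta+e_t}\ \ (t\text{ productive}),\qquad a_t=\frac{g_t}{2R\|g_t\|}\ \ (\text{otherwise}).$$
With $\beta=4/\rho$, all these vectors have norm at most $\Lambda\beta$. Those from nonproductive steps have norm at most $\beta$.

*Checking the hypothesis of Lemma C.1.* Any $(d+2)$-dimensional subspace contains a $(d+1)$-dimensional subspace orthogonal to $a_0$. Antipodal smoothness gives a vector $u$ in the latter with $\|u\|=\rho$ and
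$$F(\hat x+u)+F(\hat x-u)-2F(\hat x)\le l\rho^2+2l\rho^2=3\delta.$$
Add (7) at $\pm u$ to the inequality $F(\hat x\mp u)\ge F(\hat x)\mp\langle\hat g,u\rangle-\delta$. This gives $|\langle g_t-\hat g,u\rangle|\le4\delta+e_t$ for productive $t$. Hence $|\langle a_t,u/\rho\rangle|\le\beta$ for every $0\le t\le T$.

*Finding a surviving set.* Let $p=(x^\circ+\hat x)/2$, so that $\|p-z\|\le3R/2$. Let $v\in S$. For productive $t$, (5) gives
$$\langle g_t,x_t-p\rangle>\frac{\delta+e_t}{2}\ge(\delta+e_t)\langle a_t,v\rangle+\delta\langle a_0,v\rangle=\langle g_t,v\rangle.$$
For nonproductive $t$,
$$\langle g_t,x_t-p\rangle\ge\|g_t\|\big(\|x_t-z\|-\|p-z\|\big)>\tfrac R2\|g_t\|\ge\langle g_t,v\rangle.$$
Thus $p+S\subset K_{T+1}$, and Lemma C.2 contradicts (6). ∎

**Lemma C.4.** *Suppose $\bar x$ satisfies (4). If $\|\bar x-z\|>2\rho$, then $\Phi(\bar x)\le\Phi(z)-\delta$. Otherwise $\|\nabla\Phi_{1/2l}(z)\|\le\epsilon$.*

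**Proof.** In the first case, $\Phi(\bar x)+4\delta\le F(\bar x)\le\Phi(z)+3\delta$.

In the second case, let $x_R$ minimize $F$ on $B(z,R)$. Since $\bar x$ lies in this ball, strong convexity gives $\|\bar x-x_R\|\le\sqrt6\rho$. So $\|x_R-z\|\le(2+\sqrt6)\rho<R$. The point $x_R$ is therefore interior, and it equals $x^*(z)$. Hence $\|\nabla\Phi_{1/2l}(z)\|\le2lR=\epsilon$. ∎

## D Nonconvex-One-Point-Concave

### Proof of Theorem 3.1

*Continuous approximate best responses.* Fix $y^0\in Y$ and define
$$y^{k+1}(x)=P_Y\big(y^k(x)+\nabla_yf(x,y^k(x))/l\big).$$
Each $y^k$ is continuous in $x$. Fix $x$ and write $\eta_k=\|y^{k+1}-y^k\|$. Smoothness and the projection inequality give
$$f(x,y^{k+1})\ge f(x,y^k)+\tfrac l2\eta_k^2,\qquad\max_{y\in Y}\langle\nabla_yf(x,y^{k+1}),y-y^{k+1}\rangle\le2lD\eta_k.$$
The total increase of $f(x,\cdot)$ is at most $G_yD$, so some $k<N$ has $\eta_k^2\le2G_yD/(lN)$. Assumption 2.5 and the monotonicity of the values now give, for every $x$,
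$$\Phi(x)-f(x,y^N(x))\le\tau_N:=2D\sqrt{2lG_yD/N}.$$

*Antipodal points.* The Borsuk–Ulam theorem states that a continuous map from a $d$-dimensional sphere to $\mathbb R^d$ takes equal values at some antipodal pair. Apply it to $u\mapsto y^N(x+u)$ on $\{u\in W:\|u\|=r\}$. We obtain $u_N$ with $y^N(x+u_N)=y^N(x-u_N)=:y$. Then
$$\begin{aligned}\Phi(x+u_N)+\Phi(x-u_N)&\le f(x+u_N,y)+f(x-u_N,y)+2\tau_N\\&\le2f(x,y)+lr^2+2\tau_N\\&\le2\Phi(x)+lr^2+2\tau_N.\end{aligned}$$
Since $\Phi$ is continuous and $\tau_N\to0$, any limit point of $(u_N)$ has the required property. ∎

### Proof of Theorem 3.2 and Corollary 3.1

Assume first that all estimates have the prescribed accuracy.

*The cuts are valid.* Consider a productive query $x$ with cut vector $g$. In Algorithm 2 all gradients are taken at this $x$, so they share the point $y^*(x)$. Assumption 2.5 and (3) give
$$\Phi(x)-\sum_k\lambda_kf(x,y_k)\le\sum_k\lambda_k\langle\nabla_yf(x,y_k),y^*(x)-y_k\rangle\le\delta/2.$$
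Let $\bar g=\sum_k\lambda_k\nabla_x\hat f(x,y_k)$, so that $\|g-\bar g\|\le l\rho$. For every $x'$, strong convexity gives
$$\begin{aligned}F(x')\ge\sum_k\lambda_k\hat f(x',y_k)&\ge F(x)-\tfrac\delta2+\langle\bar g,x'-x\rangle+\tfrac l2\|x'-x\|^2\\&\ge F(x)+\langle g,x'-x\rangle-\delta.\end{aligned}\tag{8}$$
Thus $g\in\partial_\delta F(x)$. If $\Phi(z_j)\le\Phi(z_0)$, Lemma B.4 also gives
$$\|g\|\le G_0+2lR+4lR+l\rho\le2\Lambda l\rho.$$

*Counting rounds.* By induction, Lemmas C.3 and C.4 apply at every anchor. So the algorithm outputs an $\epsilon$-stationary point after at most $1+\Delta/\delta=O(l\Delta/\epsilon^2)$ anchors. Each anchor makes $O(d\iota^2)$ calls to Algorithm 2. By Lemma B.3 with $H=G_y+\delta/(4D)$, each call takes $O(d\iota)$ rounds. Only its first and last rounds are long.

*Counting samples.* Halt the algorithm if it exceeds these bounds. Apply Lemma B.2 with $\alpha'$ equal to $\alpha$ divided by the bound on the number of rounds. A union bound makes all estimates accurate with probability at least $1-\alpha$. One call to Algorithm 2 uses
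$$\tilde O\Big(d\Big(1+\frac{\sigma^2D^2}{m\delta^2}\Big)+\frac{\sigma^2}{m\epsilon^2}\Big)$$
samples per client. The last term is dominated because $\epsilon\le lD$. This proves Theorem 3.2.

If $\sigma=0$, one evaluation per point suffices, so each call uses $O(d\iota)$ gradients. This proves Corollary 3.1. ∎

### Proof of Proposition 3.1

Let $z$ be the output of FES-CP, so that $\|z-x^*(z)\|\le R$ and $\Phi(z)\le\Phi(z_0)$. Put $\zeta=\delta/D$.

Strong convexity makes $x(\cdot)$ 1-Lipschitz. By Danskin's theorem, $\nabla\Psi(y)=\nabla_yf(x(y),y)$, which is $2l$-Lipschitz. Lemmas B.2 and B.5 estimate $\nabla\Psi(y)$ within $\zeta$ in $O(\iota)$ rounds of the stated sample size. As before, a union bound makes all estimates accurate.

Starting from any $y_0\in Y$, let $h_k$ be this estimate at $y_k$, and set
$$y_{k+1}=P_Y(y_k+h_k/(2l)),\qquad\eta_k=2l\|y_{k+1}-y_k\|.$$
Stop at the first $k$ with $\eta_k\le4\zeta$.

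The vector $\nu_k=h_k-2l(y_{k+1}-y_k)$ is an outer normal to $Y$ at $y_{k+1}$, and $\|\nabla\Psi(y_{k+1})-\nu_k\|\le2\eta_k+\zeta$. Assumption 2.5 at $x(y_{k+1})$ therefore gives
$$F(x(y_{k+1}))-\Psi(y_{k+1})\le D(2\eta_k+\zeta).\tag{9}$$

*Number of steps.* Let $E_k=\min F-\Psi(y_k)\ge0$. Before stopping, (9) gives $E_{k+1}\le3D\eta_k\le6lD^2$. Smoothness of $\Psi$ gives
$$E_k-E_{k+1}\ge\frac{\eta_k^2}{4l}-\frac{\zeta\eta_k}{2l}\ge\frac{\eta_k^2}{8l}\ge\max\Big\{\frac{2\zeta^2}{l},\frac{E_{k+1}^2}{72lD^2}\Big\}.$$
By induction, the second term yields $E_k\le144lD^2/k$ for $k\ge1$. After $\lceil lD/\zeta\rceil$ steps we thus have $E_k\le144D\zeta$. The first term then allows at most $72lD/\zeta$ further steps before stopping. The total is $O(l^2D^2/\epsilon^2)$.

*Stationarity.* At the stopping index, let $\tilde y=y_{k+1}$ and compute $\tilde x$ within $\zeta/(2l)$ of $x(\tilde y)$. By (9), $F(x(\tilde y))-\min F\le9\delta$, so $\|x(\tilde y)-x^*(z)\|\le\sqrt{18}\rho\le R$. Since $\nabla_xf(x(\tilde y),\tilde y)=2l(z-x(\tilde y))$,
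$$\|\nabla_xf(\tilde x,\tilde y)\|\le4lR+\zeta/2\le3\epsilon.$$
Also $\|\nabla_yf(\tilde x,\tilde y)-\nu_k\|\le10\zeta$ and $P_Y(\tilde y+\nu_k/l)=\tilde y$. Because $P_Y$ is nonexpansive, the stationarity measure in $y$ is at most $10\zeta\le\epsilon^2/(lD)$. ∎

## E Nonconvex-Concave

The hard instance has $N$ stages that share one $k$-dimensional max variable. In each stage, the next descent direction in $x$ stays hidden until a new concave function of $y$ has been approximately maximized.

**Dual functions.** Let $Y_0=[-\sqrt k,\sqrt k]^k$, which has diameter $2k$, and let $\tau=1/(4k)$. For each stage $b\le N$, take an ordering $j_{b,1},\dots,j_{b,k}$ of the coordinates and signs $\theta_{b,t}\in\{\pm1\}$. Define
$$a_{b,t}(y)=\frac{\theta_{b,t}\,y_{j_{b,t}}}{\sqrt k}+t\tau,\qquad\psi_b(y)=\min_{\text{weights }\pi}\Big\{\sum_{t=1}^k\pi_ta_{b,t}(y)+\frac\tau2\|\pi\|^2\Big\}.$$
The optimal $\pi$ is the projection of $-a_b(y)/\tau$ onto the simplex. This gives three properties.

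- **(P1)** $\psi_b$ is concave and 1-Lipschitz, and its gradient is 4-Lipschitz.
- **(P2)** $\min_ta_{b,t}\le\psi_b\le\min_ta_{b,t}+\tau/2$. On $Y_0$, therefore, $-1\le\psi_b\le11/8$ and $\max\psi_b\ge1$.
- **(P3)** A piece with $a_{b,t}(y)\ge\min_ia_{b,i}(y)+\tau$ has $\pi_t=0$. It affects neither $\psi_b(y)$ nor $\nabla\psi_b(y)$.

**The chain.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $x\in\mathbb R^N$, put $\chi_0=1$ and $\chi_i=\chi(x_i)$, and define
$$\omega_b(x)=\chi_{b-1}\prod_{i=b}^{N-1}(1-\chi_i),\qquad\varphi(v,w)=w-\frac{(w-\frac12)_+^2}{2(1+e^{-v})},$$
$$H_b(x,y)=\varphi(x_b,\psi_b(y)),\qquad H=\sum_{b=1}^N\omega_bH_b.$$
For $w\le11/8$, the function $\varphi$ is concave and strictly increasing in $w$. Hence $H$ is concave in $y$.

**Lemma E.1.** *On $\mathbb R^N\times Y_0$, $|H|\le11/8$. The norm and the Lipschitz constant of $\nabla H$ are bounded by absolute constants.*

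**Proof.** Toss independent coins $i=1,\dots,N-1$ with head probabilities $\chi_i$. Then $\omega_b$ is the probability that the last head has index $b-1$, where index 0 means no heads. Thus the $\omega_b$ are weights, and $|H|\le11/8$.

For $\|h\|_\infty\le1$, the function $W_h=\sum_b\omega_bh_b$ is affine in each $\chi_i$. Let $p_i$ be the probability that all coins after $i$ are tails. For $i<j$, let $p_{ij}$ be the probability that all coins after $i$, other than $j$, are tails. Coin $i$ matters only when no later coin is a head, so
$$|\partial W_h/\partial\chi_i|\le2p_i,\qquad|\partial^2W_h/\partial\chi_i\partial\chi_j|\le4p_{ij}.$$
Moreover $\sum_i\chi_ip_i\le1$ and $\sum_{i<j}\chi_i\chi_jp_{ij}\le1$. Indeed, the terms are probabilities of disjoint events, which specify the last head and the last two heads respectively.

Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$. The two sums therefore bound $\|\nabla W_h\|$ and the Frobenius norm of the off-diagonal part of $\nabla^2W_h$. The diagonal entries are at most $2\|\chi''\|_\infty$ in absolute value. By linearity, for an absolute constant $C$ and every $h$,
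$$\|\nabla W_h\|\le C\|h\|_\infty,\qquad\|\nabla^2W_h\|\le C\|h\|_\infty.\tag{10}$$
Maximizing $W_h(x)-W_h(x')$ over $\|h\|_\infty\le1$ also gives $\sum_b|\omega_b(x)-\omega_b(x')|\le C\|x-x'\|$.

Now write $\nabla H=\sum_bH_b\nabla\omega_b+\sum_b\omega_b\nabla H_b$. By (P1) and (P2), all $H_b$ and $\nabla H_b$ are uniformly bounded and Lipschitz. The first sum is bounded and Lipschitz by (10), applied to $h=(H_b)_b$ and to its difference at two points. The second sum is bounded and Lipschitz by the estimate on $\sum_b|\omega_b(x)-\omega_b(x')|$. ∎

Fix an absolute constant $A\ge1+\sup\|\nabla H\|$. Define $Q$ by $Q(0)=0$ and $Q'(v)=-\min\{|v|,1,(3-v)_+\}$, so that $Q\ge-2$. Set
$$f_0(x,y)=A\sum_{b=1}^NQ(x_b)+H(x,y).$$
Its gradient is $L_0$-Lipschitz for an absolute constant $L_0\ge1$.

**Lemma E.2.** *If $|x_N|<1$, there is an index $b$ such that $\partial f_0(x,y)/\partial x_b\le-1/50$ for every maximizer $y$ of $f_0(x,\cdot)$.*

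**Proof.** If some $x_b\in(-\infty,-1]\cup[1,2]$, then $Q'(x_b)=-1$, and the partial derivative is at most $-1$.

Otherwise every coordinate lies in $(-1,1)\cup(2,\infty)$. Then one weight $\omega_b$ equals 1 near $x$, and $|x_b|<1$ for this $b$. Every maximizer $y$ maximizes $\psi_b$, so $\psi_b(y)\ge1$. Since $Q'\le0$, the partial derivative is at most $-\frac18\,e/(1+e)^2<-1/50$. ∎

### Proof of Theorem 3.3(a)

*Scaling.* Let $r=100L_0\epsilon/l$ and $k=\min\{d,\lfloor D/(2r)\rfloor\}$. Take $d_1=(k+1)N$ and $z_0=0$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_N\in\mathbb R^{d_1}$, define
$$f(x,y)=\frac{lr^2}{L_0}\,f_0(U^\top x/r,\;y/r),\qquad Y=rY_0.$$
This function is $l$-smooth, and it is concave and $100\epsilon$-Lipschitz in $y$. The diameter of $Y$ is at most $D$. The initial gap is at most $(lr^2/L_0)(2AN+3)$, so we may take $N=\Theta(l\Delta/\epsilon^2)$. For small $c$, both $k$ and $N$ are at least 1.

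*Points orthogonal to $u_N$ are not stationary.* Suppose $\langle u_N,x\rangle=0$ and $\|\nabla\Phi_{1/2l}(x)\|\le\epsilon$. Then $x'=x^*(x)$ is within $\epsilon/(2l)<r$ of $x$. By Lemma E.2 and Danskin's theorem, the directional derivative of $\Phi$ at $x'$ along some $u_b$ is at most $-2\epsilon$. The derivative of $l\|\cdot-x\|^2$ in this direction is at most $\epsilon$. This contradicts the optimality of $x'$.

*The adversary.* Consider an algorithm that makes fewer than $kN$ queries. Append its output as a query, pad the sequence to length $kN$, and divide it into $N$ stages of $k$ queries. At the end of stage $b$, choose $u_b$ orthogonal to $u_1,\dots,u_{b-1}$ and to the $x$-parts of all queries so far. The dimension $d_1$ allows this.

We now use the coordinates of $f_0$. At the $t$-th query $(x,y)$ of stage $b$, let $j_{b,t}$ maximize $|y_j|$ among the indices not yet used in this stage. Choose the sign so that $\theta_{b,t}y_{j_{b,t}}\le0$. Whatever the later choices are, $a_{b,t'}(y)\ge a_{b,t}(y)+\tau$ for all $t'>t$. By (P2) and (P3), the value and gradient of $\psi_b$ at $y$ are already determined, and $\psi_b(y)\le3/8$. In particular $H_b=\psi_b$ near the query.

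At this query, $x_i=0$ for all $i\ge b$. So near the query, the weights $\omega_i$ with $i>b$ vanish, and $H$ does not depend on $x_b,\dots,x_N$. Also $Q(0)=Q'(0)=0$. The oracle's answer thus depends only on choices already made, and all answers are consistent with the final function.

The output is orthogonal to $u_N$, so it is not $\epsilon$-stationary. Hence at least $kN=\Omega(\min\{d,lD/\epsilon\}\,l\Delta/\epsilon^2)$ queries are needed. ∎

### Proof of Theorem 3.3(b)

At each anchor, run the loop of Lemma B.3 with $h_k=\nabla_yf(x_k,y_k)$. Here $x_k$ is chosen so that $\hat f(x_k,y_k)\le\Psi(y_k)+\delta$, which takes $O(\iota)$ calls by Lemma B.5 and smoothness. The loop ends in $O(d\iota)$ steps.

Let $\bar x=\sum_k\lambda_kx_k$. For every $y\in Y$, convexity in $x$, concavity in $y$ and (3) give
$$\hat f(\bar x,y)\le\sum_k\lambda_k\big[\hat f(x_k,y_k)+\langle h_k,y-y_k\rangle\big]\le\min F+\tfrac54\delta.$$
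So $\bar x$ satisfies (4), and we use it as the next anchor. By Lemma C.4, $O(l\Delta/\epsilon^2)$ anchors suffice. ∎

## F Nonconvex-PL

### Proof of Theorem 3.4

Gradient ascent from $y^0=0$ with step $1/l$ gives continuous maps $y^N$ with
$$\Phi(x)-f(x,y^N(x))\le(1-1/\kappa)^N\,\frac{\|\nabla_yf(x,0)\|^2}{2\mu}.$$
The right side tends to zero uniformly on bounded sets of $x$. The antipodal argument in the proof of Theorem 3.1 therefore applies.

To compute a response, run gradient ascent until $\|\nabla_yf(x,y)\|^2\le\mu\delta$, and return $\nabla_xf(x,y)$. The PL condition gives $\Phi(x)-f(x,y)\le\delta/2$. By (8), $g_t\in\partial_\delta F(x_t)$.

It remains to bound $\|g_t\|$. Under the PL condition, $\Phi$ has a $2\kappa l$-Lipschitz gradient (Nouiehed et al., 2019), so $F$ is $4\kappa l$-smooth. Every element of $\partial_\delta F(x_t)$ is then within $\sqrt{8\kappa l\delta}$ of $\nabla F(x_t)$. Whenever $\Phi(z_j)\le\Phi(z_0)$, we also have $\|\nabla\Phi(z_j)\|\le2\sqrt{\kappa l\Delta}$. Thus
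$$\|g_t\|\le2\sqrt{\kappa l\Delta}+8\kappa lR+\sqrt{8\kappa}\,l\rho\le2\Lambda l\rho.$$
By induction, Lemmas C.3 and C.4 give $O(l\Delta/\epsilon^2)$ anchors with $O(d\log^2(d\Lambda))$ responses each. Each response uses two long rounds and one evaluation of $\nabla_xf$. ∎
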